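# THE ATTAINABLE SPECTRA OF CONSTRAINT-PRECONDITIONED SYSTEMS ARISING IN NONNEGATIVE LEAST-SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a symmetric two-by-two block matrix and a quasi-definite preconditioner with the same off-diagonal block. For fixed diagonal blocks, we determine all spectra of the preconditioned matrix as the off-diagonal block ranges over the real matrices. The answer is a finite union of explicit systems of linear inequalities. It covers nonreal and multiple eigenvalues, and singular or indefinite errors in the diagonal blocks. For the least-squares preconditioner of Bellavia, Gondzio and Morini with a positive definite regularization block, it replaces the known eigenvalue estimates by necessary and sufficient conditions.

## 1. Introduction.

Our starting point is the problem

$$\min_{x\ge0}\ \frac12\|Ax-b\|_2^2+\frac\mu2\|x\|_2^2,\qquad A\in\mathbb R^{m\times n},\quad m\ge n,\quad \mu\ge0. \tag{1.1}$$

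In the Newton-like method of Bellavia, Gondzio and Morini [3, 4], each iteration uses a diagonal scaling $S$ with entries $s_i\in(0,1]$, a diagonal regularization $\Delta\succeq0$, and the matrix $C=I-S^2+(\mu I+\Delta)S^2$. Given $\tau\in(0,1)$, let the subscript 1 refer to the $n_1$ indices with $s_i^2\ge1-\tau$, and the subscript 2 to the others. The coefficient matrix of the Newton system and its preconditioner are

$$\mathcal A=\begin{pmatrix}G+Q&B\\B^T&-(\Gamma+R)\end{pmatrix},\qquad \mathcal P=\begin{pmatrix}G&B\\B^T&-\Gamma\end{pmatrix}, \tag{1.2}$$

where

$$G=I,\quad B=A_1S_1,\quad \Gamma=(\mu I+\Delta_1)S_1^2,\quad Q=A_2S_2^2C_2^{-1}A_2^T,\quad R=I-S_1^2. \tag{1.3}$$

By [4, Theorem 5.1], $\mathcal P^{-1}\mathcal A$ has at least $m-n+n_1$ unit eigenvalues. The others are $1+\gamma$, where $\operatorname{Re}\gamma>0$ and $\gamma$ is expressed through an unknown eigenvector. The resulting bounds [4, Corollary 5.1] have the form $|\gamma|\le\kappa+\eta$, with $Q\preceq\kappa G$ and $R\preceq\eta\Gamma$.

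Many inclusion regions are available for constraint preconditioners [5, 6, 11, 23]. For the related $J$-Hermitian block matrices, sharp enclosures are given in [15] and variational principles for certain real eigenvalues in [20]. These results do not decide which lists of numbers can occur together as a spectrum.

For Hermitian matrices, questions of this kind lead to Horn's inequalities [14, 19]. For a $J$-Hermitian matrix with simple real eigenvalues of prescribed sign types, the possible spectra of the diagonal blocks form the support of an alternating sum of measures [1, 12]. Deltour [10] found inequalities for this support when the two types do not interlace; see also [22]. In (1.2), however, the types may interlace and the eigenvalues may be nonreal. If $Q$ or $R$ is indefinite, the diagonal blocks carry indefinite inner products as well.

In this work we take any symmetric positive definite $G,\Gamma$ and any symmetric $Q,R$. We characterize the spectra of $\mathcal P^{-1}\mathcal A$ as $B$ ranges over $\mathbb R^{m\times n_1}$ (Theorem 6.1). The conditions are linear in the numbers $\operatorname{Re}(1/\gamma)$ once a sign has been attached to each of them. For semidefinite $Q,R$ of which only the ranks and the bounds $\kappa,\eta$ are known, they reduce to a pairing rule (Corollary 6.2). To our knowledge, both characterizations are new.

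In (1.3), the assumption $\Gamma\succ0$ holds whenever $\mu>0$, and for both regularizations of [4, Corollary 5.1]. Indefinite errors are not treated in [4]. They can arise when $G$ is rescaled, or when $\Gamma$ is formed with the regularization of an earlier iteration.

Section 2 introduces the inequalities. In Section 3 we remove the unit eigenvalues and separate the two half-planes. Sections 4 and 5 solve the reduced problem, first for simple real eigenvalues and then in general. Section 6 contains the main theorem and its application to (1.3).

### 1.1. Notations.

A *graded space* $V$ is a finite-dimensional complex inner product space with a Hermitian involution $J$, whose eigenspaces are $V^\pm$. A map between graded spaces is *even* if it commutes with $J$ and *odd* if it anticommutes with $J$. A matrix $T$ is *$J$-Hermitian* if $JT$ is Hermitian. Equivalently, $\operatorname{Re}T=(T+T^*)/2$ is even and $T-\operatorname{Re}T$ is odd. A subspace is *neutral* if $w^*Jw$ vanishes on it. We write $P_W$ for the orthogonal projector onto $W$, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. Eigenvalues are listed with algebraic multiplicity.

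## 2. The system of inequalities.

Fix integers $0\le p_1\le p$ and $0\le q_1\le q$, and put $\nu=p+q$, $\nu_1=p_1+q_1$. We deal with lists $\alpha\in\mathbb R^p$, $\beta\in\mathbb R^q$ and $\theta\in\mathbb C^\nu$. Their first $p_1$, $q_1$ and $\nu_1$ entries, respectively, form the *first part*, and the remaining entries form the *second part*. A list is *ordered* if the real parts are nondecreasing within each part, and *strictly ordered* if they are increasing.

A *sign word* $\epsilon\in\{\pm1\}^\nu$ has $p$ positive entries, of which $p_1$ are in the first part. We set $h_l=\epsilon_1+\dots+\epsilon_l$. A *triple* consists of sets $\mathcal I\subset\{1,\dots,p\}$, $\mathcal J\subset\{1,\dots,q\}$ and $\mathcal K\subset\{1,\dots,\nu\}$ such that

$$|\mathcal I|=|\mathcal K^+|,\qquad |\mathcal J|=|\mathcal K^-|,\qquad\text{where }\mathcal K^\pm=\{l\in\mathcal K:\epsilon_l=\pm1\}.$$

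Let $z_1,\dots,z_\nu$ be indeterminates. Let $d_{\mathcal I}$ be the determinant with rows $i\in\mathcal I$ and columns $l\in\mathcal K^+$, both in increasing order, whose entry is $z_l^i$ if $i$ and $l$ belong to corresponding parts, and zero otherwise. Define $d_{\mathcal J}$ in the same way from $\mathcal K^-$. The integer $c(\mathcal I,\mathcal J,\mathcal K)$ is the coefficient of $\prod_{l\in\mathcal K}z_l^{\epsilon_lh_l}$ in

$$d_{\mathcal I}\,d_{\mathcal J}\prod_{\substack{k,l\in\mathcal K,\ k<l\\ \epsilon_k\ne\epsilon_l}}\frac1{z_l-z_k},\qquad\text{where }\ \frac1{z_l-z_k}=\sum_{t\ge0}z_k^tz_l^{-t-1}. \tag{2.1}$$

Only finitely many terms contribute. For $\xi\in\mathbb R^\nu$, consider the conditions

$$\sum_l\xi_l=\sum_i\alpha_i+\sum_j\beta_j, \tag{2.2}$$

$$\sum_{l\in\mathcal K}\xi_l\ \ge\ \sum_{i\in\mathcal I}\alpha_i+\sum_{j\in\mathcal J}\beta_j\qquad\text{whenever }c(\mathcal I,\mathcal J,\mathcal K)=1. \tag{2.3}$$

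**DEFINITION 2.1.** Let $\alpha,\beta$ be ordered. A list $\theta$, each part of which is closed under conjugation, is *admissible for* $(\alpha,\beta)$ if there are an ordering of its parts and a sign word $\epsilon$ such that $\epsilon_l\operatorname{Im}\theta_l\ge0$ for all $l$, and $\xi=\operatorname{Re}\theta$ is ordered and satisfies (2.2)–(2.3).

For example, let $p=p_1=2$ and $q=q_1=1$. Given (2.2), the conditions (2.3) for the words $(+,+,-)$, $(+,-,+)$ and $(-,+,+)$ reduce respectively to

$$\alpha_1\le\xi_1\le\alpha_2\le\xi_2,\qquad \alpha_1\le\xi_1\le\xi_3\le\alpha_2,\qquad \xi_2\le\alpha_1\le\xi_3\le\alpha_2 .$$

## 3. Reduction of the eigenvalue problem.

In (1.2), let $G\in\mathbb R^{m\times m}$ and $\Gamma\in\mathbb R^{n_1\times n_1}$ be symmetric positive definite, and let $Q,R$ be symmetric of ranks $p,q$. Let $\alpha$ and $\beta$ be the ordered lists of the reciprocals of the nonzero eigenvalues of $G^{-1}Q$ and $\Gamma^{-1}R$. The positive entries form the first parts, and this defines $p_1,q_1$.

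For an integer $d\ge0$, let $\mathcal S_d(\alpha)$ be the set of ordered lists $\alpha'$ with

$$\alpha_i\le\alpha_i'\le\alpha_{i+d}\quad(i\le p_1),\qquad \alpha_{i-d}\le\alpha_i'\le\alpha_i\quad(i>p_1). \tag{3.1}$$

A bound is omitted if its index falls outside the part containing $i$. The set $\mathcal S_d(\beta)$ is defined likewise.

**LEMMA 3.1.** *The eigenvalue 1 of $\mathcal P^{-1}\mathcal A$ has algebraic and geometric multiplicity $m+n_1-\nu$. Write the other eigenvalues as $1+1/\theta_l$. As $B$ varies, the lists $\theta$ that occur are exactly the spectra of the matrices*

$$T=\Lambda+LK,\qquad \Lambda=\operatorname{diag}(\alpha',\beta'),\quad L=\operatorname{sign}\Lambda, \tag{3.2}$$

*where $\alpha'\in\mathcal S_{n_1-q}(\alpha)$, $\beta'\in\mathcal S_{m-p}(\beta)$, and $K$ is real, skew-symmetric and odd for $J=\operatorname{diag}(I_p,-I_q)$. Exactly $\nu_1$ of the $\theta_l$ have positive real part, and the others have negative real part.*

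*Proof.* After a block diagonal congruence, $G$ and $\Gamma$ are identities and $M=\operatorname{diag}(Q,R)$ is diagonal. Then

$$\mathcal P^{-1}\mathcal A=I+\hat P^{-1}M,\qquad \hat P=\begin{pmatrix}I&B\\-B^T&I\end{pmatrix}.$$

Every principal submatrix of $\hat P$ has symmetric part $I$ and is therefore nonsingular. Let $\Sigma$ be the Schur complement of $\hat P$ obtained by eliminating the coordinates where $M$ vanishes, and let $\hat M$ be the remaining part of $M$. The eliminated columns of $\hat P^{-1}M$ are zero, and its remaining diagonal block is the nonsingular matrix $\Sigma^{-1}\hat M$. This gives the multiplicities, and shows that $\theta$ is the spectrum of $\hat M^{-1}\Sigma$.

The matrix $J\Sigma$ is symmetric, being a Schur complement of $\mathcal P$. Each real $y$ has an extension $\hat y$ with $\hat P\hat y=(\Sigma y,0)$, so $y^T\Sigma y=\|\hat y\|^2\ge\|y\|^2$. Hence

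$$\Sigma=\begin{pmatrix}I+\Pi_1&\tilde B\\-\tilde B^T&I+\Pi_2\end{pmatrix},\qquad \Pi_1,\Pi_2\succeq0.$$

The two retained blocks are coupled to the eliminated coordinates through $n_1-q$ columns and $m-p$ rows of $B$, respectively. Thus $\operatorname{rank}\Pi_1\le n_1-q$ and $\operatorname{rank}\Pi_2\le m-p$. All such $\Sigma$ occur, since $B=\left(\begin{smallmatrix}\tilde B&B_1\\B_2&0\end{smallmatrix}\right)$ gives $\Pi_1=B_1B_1^T$ and $\Pi_2=B_2^TB_2$.

Let $\alpha'$ and $\beta'$ be the spectra of $\operatorname{diag}(\alpha)(I+\Pi_1)$ and $\operatorname{diag}(\beta)(I+\Pi_2)$. A block diagonal congruence takes $(\hat M,\Sigma)$ to $(L,|\Lambda|+K)$, where $K$ is arbitrary because $\tilde B$ is. It remains to show that the matrices $\Pi_1\succeq0$ of rank at most $d$ give exactly the lists in $\mathcal S_d(\alpha)$. The argument for $\beta$ is identical.

For real $t\neq0$, the number of $\alpha_i'$ strictly between $0$ and $t$ is the number of negative eigenvalues of $I+\Pi_1-t\operatorname{diag}(\alpha)^{-1}$. The term $\Pi_1$ lowers this number by at least $0$ and at most $d$, which proves (3.1).

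Conversely, let $d=1$ and suppose that (3.1) holds strictly. Then the numbers

$$w_i^2=\frac{\alpha_i'-\alpha_i}{\alpha_i}\prod_{k\ne i}\frac{\alpha_k'-\alpha_i}{\alpha_k-\alpha_i}$$

are positive, and partial fractions give

$$1+\sum_i\frac{\alpha_iw_i^2}{\alpha_i-t}=\prod_i\frac{\alpha_i'-t}{\alpha_i-t}.$$

So $\Pi_1=ww^T$ produces $\alpha'$. The value at $t=0$ bounds $\|w\|$, and the non-strict case follows by a limit. For general $d$, make $d$ such updates. After the $r$th one, the list is to have entries $\min\{\alpha_i',\alpha_{i+r}\}$ in the first part and $\max\{\alpha_i',\alpha_{i-r}\}$ in the second, with the convention of (3.1).

Finally, if $Tv=\mathrm i tv$ with $t$ real, the real part of $v^*LTv=\mathrm it\,v^*Lv$ gives $v^*|\Lambda|v=0$. Thus $T$ has no eigenvalue on the imaginary axis. Shrinking $K$ to zero proves the last assertion, which is an instance of the classical inertia theorem. □

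We now separate the two half-planes. Let $V=V_1\oplus V_2$, where $V_1$ and $V_2$ are graded spaces of signatures $(p_1,q_1)$ and $(p-p_1,q-q_1)$. We call the four spaces $V_s^\pm$ the *pieces* of $V$.

A *model* consists of $J$-Hermitian matrices $T_s$ on $V_s$, $s=1,2$, and an odd map $Z:V_2\to V_1$. Its *spectrum* is the list whose two parts are the spectra of $T_1$ and $T_2$. Its *block spectra* are the ordered lists of eigenvalues of the even Hermitian matrix

$$\Lambda=\operatorname{diag}(\operatorname{Re}T_1-ZZ^*,\ \operatorname{Re}T_2+Z^*Z) \tag{3.3}$$

on $V_1^+,V_2^+$ and on $V_1^-,V_2^-$. A model is *real* if its matrices are real in orthonormal bases of the pieces.

**LEMMA 3.2.** *Fix $\Lambda$ in (3.2). Let the first part of $\theta$ lie in the open right half-plane and the second part in the open left half-plane. Then $\theta$ is the spectrum of a matrix (3.2) if and only if it is the spectrum of a real model with block spectra $(\alpha',\beta')$.*

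*Proof.* If $p=0$ or $q=0$, all odd maps vanish and there is nothing to prove. Assume $p,q\ge1$. For $t\ge0$, a permutation of the coordinates gives

$$T(t)=\Lambda+tL+LK=\begin{pmatrix}tI+D_1&X\\X^T&-tI+D_2\end{pmatrix},\qquad D_s=\Lambda_s+K_s .$$

Here $\Lambda_1\succ0\succ\Lambda_2$, and $K_1,K_2,X$ are arbitrary real odd matrices with $K_s$ skew-symmetric. Up to orthogonal changes of basis, the real models in question are

$$T_1=D_1+ZZ^T,\qquad T_2=D_2-Z^TZ .$$

Say that $(\Lambda,\theta)$ is *feasible at $t$* if the spectrum of some $T(t)$ is $\theta$ with its two parts shifted by $t$ and $-t$.

*Step 1: feasibility is preserved by limits.* The symmetric part of $LT(t)$ is $|\Lambda|+tI$, so $\|T(t)^{-1}\|\le\|\Lambda^{-1}\|$. It follows that $\|T(t)\|\le|\det T(t)|\,\|\Lambda^{-1}\|^{\nu-1}$. Hence $K$ stays bounded along any convergent sequence of feasible $(\Lambda,\theta,t)$ whose limit has $\Lambda$ nonsingular.

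*Step 2: feasibility does not depend on $t$.* Call $(\Lambda,\theta)$ *generic* if two conditions hold. First, the $\theta_l$ are distinct. Second, no nonempty proper sublist of $\theta$ agrees with a sublist of the diagonal of $\Lambda$ in length, in sum, and in the number of entries in the right half-plane. Both conditions are unaffected by the shift.

Let a generic pair be realized by $T=T(t)$. We claim that $K\mapsto(\operatorname{tr}T^2,\dots,\operatorname{tr}T^\nu)$ has surjective derivative there. Otherwise there is a real polynomial $f$ with $1\le\deg f<\nu$ such that $\operatorname{tr}(f(T)L\dot K)=0$ for every odd skew-symmetric $\dot K$. Since $JLT$ is symmetric, so is $JLf(T)$. The transpose of the odd part of $f(T)$ is therefore of the form $L\dot K$, and this choice of $\dot K$ shows that the odd part vanishes.

Thus $f(T)$ commutes with $J$ and $T$, and it is not scalar because $T$ has $\nu$ distinct eigenvalues. One of its eigenspaces is then a nonzero proper subspace invariant under $J$, $T$ and $\Lambda+tL=(T+JTJ)/2$. On this subspace $T$ and $\Lambda+tL$ have the same trace. Shrinking $K$ to zero shows that they also have equally many eigenvalues there in the right half-plane. This contradicts genericity and proves the claim.

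The condition on $\operatorname{tr}T$ does not involve $t$. By the implicit function theorem, the set of $t$ at which a generic pair is feasible is open in $[0,\infty)$. By Step 1 it is closed, so it is empty or all of $[0,\infty)$.

To extend this to all pairs, it suffices by Step 1 to approximate any $T(t)$ by matrices that give generic pairs. Perturb its diagonal entries $d_l$ so that they are linearly independent over $\mathbb Q$. For $0<r<\nu$, form all differences between a sum of $r$ eigenvalues and a sum of $r$ of the $d_l$. The product of all these differences and the discriminant is a polynomial in $K$, and we must show that it is not identically zero.

Near $K=0$, label the eigenvalues by the nearby $d_l$. A factor can then vanish only if both sums use the same index set $U$. By second-order perturbation theory, that factor is

$$\sum_{k\in U,\ l\notin U}\pm\frac{K_{kl}^2}{d_k-d_l}+O(\|K\|^3).$$

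Since $p,q\ge1$, some $k\in U$ and $l\notin U$ have $J_{kk}\ne J_{ll}$. Each of these quadratic forms is therefore nonzero, and so is the product.

*Step 3: the limit $t\to\infty$.* Suppose that $\|K\|=O(\sqrt t)$ and put $Z=X/\sqrt{2t}$. For large $t$, the map

$$Y\mapsto(X^T+D_2Y-YD_1-YXY)/(2t)$$

is a contraction of the unit ball. Its fixed point is $O(t^{-1/2})$, and hence $Y=X^T/(2t)+O(1/t)$. The graph of $Y$ is invariant under $T(t)$. So $T(t)$ is similar to a block triangular matrix with diagonal blocks $tI+D_1+XY$ and $-tI+D_2-YX$, that is,

$$tI+D_1+ZZ^T+O(t^{-1/2}),\qquad -tI+D_2-Z^TZ+O(t^{-1/2}). \tag{3.4}$$

For large $t$ their spectra lie in the right and left half-plane, respectively.

Given a real model with spectrum $\theta$, take $X=\sqrt{2t}\,Z$. By (3.4) we obtain lists tending to $\theta$ that are feasible at $t$, and hence at $0$. Step 1 shows that $\theta$ is feasible at $0$.

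Conversely, let $\theta$ be feasible at $0$, and hence at every $t$. Put $H=|\Lambda|+tI$ and $\tilde K=H^{-1/2}KH^{-1/2}$. Since $\tilde K$ is real and skew-symmetric,

$$1+\|\tilde K\|^2\le\det(I+\tilde K)=\frac{|\det T(t)|}{\det H}=1+O(1/t).$$

So $\|K\|=O(\sqrt t)$ and $Z$ is bounded. By (3.4), the sum of the squares of the $s$th part of $\theta$ equals $-\|K_s\|_F^2+O(1+\|K_s\|_F)$. Thus $K_1$ and $K_2$ are bounded too. A convergent subsequence gives the model. □

## 4. Models with simple real eigenvalues.

In this section and the next, $\alpha$ and $\beta$ are arbitrary ordered real lists. Here we assume in addition that $\alpha,\beta,\xi$ are strictly ordered and satisfy (2.2), and we fix a sign word $\epsilon$. A model with spectrum $\xi$ has *type* $\epsilon$ if $\epsilon_l\,w^*Jw>0$ for each $l$ and each eigenvector $w$ belonging to $\xi_l$.

We adapt the stability approach to Horn's problem [19], in its quiver form [8]. A *configuration* consists of the following data.

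- Bases $(e_l)$ of $V$, $(u_i)$ of $V^+$ and $(v_j)$ of $V^-$. Each vector lies in $V_1$ or $V_2$ according to the part of its index, and $Je_l=\epsilon_le_l$.
- An odd map $N:V\to V$ with $NF_l\subset F_{l-1}$, where $F_l=\operatorname{span}(e_1,\dots,e_l)$.

A subspace $W$ is *split* if it is the sum of its intersections with the four pieces. Its *position* is a triple $(\mathcal I,\mathcal J,\mathcal K)$. The set $\mathcal K$ consists of the largest indices occurring in the expansions of the nonzero vectors of $W$ in the basis $(e_l)$. The sets $\mathcal I$ and $\mathcal J$ consist of the smallest indices for $W\cap V^+$ and $W\cap V^-$ in the bases $(u_i)$ and $(v_j)$. We put

$$\deg W=\sum_{\mathcal I}\alpha_i+\sum_{\mathcal J}\beta_j-\sum_{\mathcal K}\xi_l .$$

The configuration is *semistable* if $\deg W\le0$ for every split $N$-invariant $W$.

When working in a single piece or a single $V_s$, we number the indices from 1. For a piece with basis $u_1,\dots,u_d$, put $\mathcal G_i=\operatorname{span}(u_i,\dots,u_d)$; the pieces of $V^-$ are treated in the same way with $v_j,\beta_j$. For $V_s$ with basis $e_1,\dots,e_r$, put $E_l=\operatorname{span}(e_1,\dots,e_l)$. Summation by parts writes $\deg W$ as the sum of four terms of the first form below and two of the second:

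$$\begin{aligned}&\alpha_1\dim(W\cap\mathcal G_1)+\sum_{i>1}(\alpha_i-\alpha_{i-1})\dim(W\cap\mathcal G_i),\\ &-\xi_r\dim(W\cap E_r)+\sum_{l<r}(\xi_{l+1}-\xi_l)\dim(W\cap E_l).\end{aligned} \tag{4.1}$$

We need two facts about a quiver representation, that is, a finite family of linear maps $f$ between complex inner product spaces $X_v$. Put

$$\mathbf m_v=\sum_{f\text{ into }X_v}ff^*-\sum_{f\text{ out of }X_v}f^*f .$$

A *subrepresentation* is a family of subspaces $U_v\subset X_v$ respected by all the maps. With $P$ denoting the corresponding projectors, we have $fP=PfP$, and so

$$\sum_v\operatorname{tr}(P_{U_v}\mathbf m_v)=\sum_f\big(\|Pf\|_F^2-\|fP\|_F^2\big)\ge0. \tag{4.2}$$

The second fact is King's theorem [18, §§3, 6]. *Let the weights $\omega_v$ be rational. Suppose that $\sum_v\omega_v\dim U_v\ge0$ for every subrepresentation, with equality for $U_v=X_v$. Then some limit of isomorphic representations on the same spaces satisfies $\mathbf m_v=\omega_vI$ for all $v$.*

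**LEMMA 4.1.** *If there is a model of type $\epsilon$ with spectrum $\xi$ and block spectra $(\alpha,\beta)$, then there is a semistable configuration. The converse holds if $\alpha,\beta,\xi$ are rational.*

*Proof.* Consider first one space $V_s$, of dimension $r$. For $0\le l\le r$, let $X_l$ be a graded space with signs $\epsilon_1,\dots,\epsilon_l$, where $X_r=V_s$. Write $\Phi^\#=J\Phi^*J$. A *chain for $T$* consists of maps $\Phi_l:X_{l-1}\to X_l$ such that

$$\xi_lI-\Phi_l\Phi_l^\#=\xi_{l+1}I-\Phi_{l+1}^\#\Phi_{l+1}\quad(1\le l<r),\qquad T=\xi_rI-\Phi_r\Phi_r^\#. \tag{4.3}$$

A $J$-Hermitian $T$ has a chain exactly when it has spectrum $\xi$ and type $\epsilon$. To see this, let a chain be given and put $T^{(l)}=\xi_lI-\Phi_l\Phi_l^\#$. If $T^{(l)}w=\xi_kw$ with $k\le l$, then $w'=\Phi_{l+1}w$ satisfies

$$T^{(l+1)}w'=\xi_kw',\qquad w'^*Jw'=(\xi_{l+1}-\xi_k)\,w^*Jw.$$

By induction, $T^{(l+1)}$ inherits the eigenvalues and signs of $T^{(l)}$. Its remaining eigenvalue is $\xi_{l+1}$, because $\Phi_{l+1}\Phi_{l+1}^\#$ is singular, and the law of inertia gives it the sign $\epsilon_{l+1}$. Conversely, use the eigenvectors of $T$, normalized by $w_k^*Jw_k=\epsilon_k$, as the basis of $X_r$, and use standard bases in the other $X_l$. A chain is obtained by letting $\Phi_l$ send the $k$th basis vector to $\sqrt{\xi_l-\xi_k}$ times the $k$th basis vector.

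Now write $\Phi_l=a_l+b_l^*$ with $a_l$ even and $b_l$ odd, so that $\Phi_l^\#=a_l^*-b_l$. Form $\mathbf m_l$ from the maps $a_l,b_l$, and put $\rho_l=a_lb_l-b_{l+1}a_{l+1}$. The even and odd parts of the first equations in (4.3) are

$$\mathbf m_l=(\xi_l-\xi_{l+1})I,\qquad\rho_l=\rho_l^*\qquad(1\le l<r), \tag{4.4}$$

and the last equation gives $\operatorname{Re}T=\xi_rI-\mathbf m_r$.

*From a model to a configuration.* The chains for $T_s$ form a nonempty closed set, so one of them minimizes $\sum_l\|\Phi_l\|_F^2$. Let $l<r$ and let $H$ be odd and Hermitian on $X_l$. Replacing $\Phi_l,\Phi_{l+1}$ by $e^{tH}\Phi_l,\Phi_{l+1}e^{-tH}$ gives another chain for $T_s$. Differentiation at $t=0$ shows that the odd part of $\Phi_l\Phi_l^*-\Phi_{l+1}^*\Phi_{l+1}$ vanishes. That odd part is $\rho_l+\rho_l^*$, so $\rho_l=0$ by (4.4).

Put $N_s=a_rb_r$ and $\iota_l=a_r\cdots a_{l+1}$, with $\iota_r=I$. The relations $\rho_l=0$ give $N_s\iota_l=\iota_{l-1}b_l$. Hence, for an $N_s$-invariant subspace $U$, the preimages $\iota_l^{-1}(U)$ form a subrepresentation. By (4.2),

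$$\operatorname{tr}(P_U\operatorname{Re}T_s)\le\xi_r\dim U-\sum_{l<r}(\xi_{l+1}-\xi_l)\dim\iota_l^{-1}(U). \tag{4.5}$$

The case $U=0$ shows that each $\iota_l$ is injective. Since $\iota_l$ is even, we can choose a basis with $Je_l=\epsilon_le_l$ and $E_l=\operatorname{range}\iota_l$. Then $N_sE_l\subset E_{l-1}$.

Do this for $s=1,2$, set $N=\left(\begin{smallmatrix}N_1&Z\\0&N_2\end{smallmatrix}\right)$, and take for $(u_i),(v_j)$ orthonormal eigenvectors of (3.3). Let $W$ be split and $N$-invariant. Then $W\cap V_s$ is $N_s$-invariant and $Z(W\cap V_2)\subset W\cap V_1$. Therefore

$$\sum_{\mathcal I}\alpha_i+\sum_{\mathcal J}\beta_j\ \le\ \operatorname{tr}(P_W\Lambda)\ \le\ \sum_s\operatorname{tr}(P_{W\cap V_s}\operatorname{Re}T_s)\ \le\ \sum_{\mathcal K}\xi_l .$$

The first inequality follows from (4.1) and $\operatorname{tr}(P_WP_{\mathcal G_i})\ge\dim(W\cap\mathcal G_i)$. The second is (4.2) for the map $Z$, and the third is (4.5). So the configuration is semistable.

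*From a configuration to a model.* Write $N$ in the block form above. We build a representation whose vertices are the spaces $E_l^\pm$ for both values of $s$, and the spaces $\mathcal G_i$ of the four pieces. Each piece $E_r^\pm=\mathcal G_1$ counts as one vertex. The maps, separated according to the grading, are:

- the inclusions $a_l:E_{l-1}\to E_l$ and $g_i:\mathcal G_{i+1}\to\mathcal G_i$;
- the restrictions $b_l:E_l\to E_{l-1}$ of $N_s$;
- the map $Z$.

Give $E_l^\pm$ the weight $\xi_l-\xi_{l+1}$ for $l<r$, give $\mathcal G_i$ the weight $\alpha_{i-1}-\alpha_i$ for $i>1$, and give the piece the weight $\xi_r-\alpha_1$. On $V^-$, use $\beta$ in place of $\alpha$.

The subspaces that a subrepresentation assigns to the pieces sum to a split $N$-invariant $W$. At every other vertex the weight is negative and the subspace is contained in $W$. By (4.1), the total weight is at least $-\deg W\ge0$. For the whole representation it is zero by (2.2), so King's theorem applies.

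The relations $\rho_l=0$ hold initially and persist under isomorphisms and limits. The maps supplied by King's theorem therefore satisfy (4.4), and they define matrices $T_1,T_2$ with spectrum $\xi$ and type $\epsilon$. The equation at a piece says that (3.3) equals $\alpha_1I+g_1g_1^*$ on that piece. The remaining equations are

$$\alpha_iI+g_i^*g_i=\alpha_{i+1}I+g_{i+1}g_{i+1}^*\quad(1\le i<d),\qquad g_d=0.$$

By descending induction, $\alpha_iI+g_ig_i^*$ has eigenvalues $\alpha_i,\dots,\alpha_d$. Hence the block spectra are $(\alpha,\beta)$. □

The minimization in this proof is a finite-dimensional version of the idea behind Vergne's treatment of the Kostant–Sekiguchi correspondence [24]; a quiver form of that correspondence appears in [7]. In the next proof, the restriction to intersection number one follows Belkale's argument [2], and the coefficient extraction is in the style of [9].

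**LEMMA 4.2.** *A semistable configuration exists if and only if (2.3) holds.*

*Proof.* Fix the basis $(e_l)$. We may restrict attention to triples for which $|\mathcal I|=|\mathcal K^+|$ and $|\mathcal J|=|\mathcal K^-|$ hold in each part separately. Positions of split subspaces have this property, and (2.1) vanishes without it. We first identify $c$ as an intersection number.

Let $V(l)$ be the piece containing $e_l$. Let $\mathcal Z$ be the set of sequences of split subspaces

$$0=W_0\subset W_1\subset\dots\subset W_\nu=W$$

in which $W_l=W_{l-1}$ for $l\notin\mathcal K$, while for $l\in\mathcal K$ the quotient $\mathcal L_l=W_l/W_{l-1}$ is a line in $(F_l\cap V(l))/(W_{l-1}\cap V(l))$. This is an iterated projective bundle, hence a compact complex manifold. The map $\pi$ sending a sequence to $W$ takes values in a product of four Grassmannians. In that product, let $\Omega^\circ$ be the Schubert cell with positions $\mathcal I,\mathcal J$ relative to $(u_i),(v_j)$, and let $\Omega$ be its closure.

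Let $\mathcal E$ be the holomorphic vector bundle on $\mathcal Z$ with fibre

$$\frac{\{f:W\to V\text{ odd}:\ fW_l\subset F_l\text{ for all }l\}}{\{f:W\to W\text{ odd}:\ fW_l\subset W_l\text{ for all }l\}} .$$

It has a filtration with quotients $\operatorname{Hom}(\mathcal L_l,(F_l/W_l)^{-\epsilon_l})$, $l\in\mathcal K$. The restriction of $N$ to $W$ is a section $\sigma_N$, which vanishes exactly when every $W_l$ is $N$-invariant. We claim that

$$\int_{\mathcal Z}c_{\rm top}(\mathcal E)\,\pi^*[\Omega]=c(\mathcal I,\mathcal J,\mathcal K). \tag{4.6}$$

Put $\zeta_l=-c_1(\mathcal L_l)$, $r_l=\dim(F_l\cap V(l))$ and $r_l'=\dim F_l^{-\epsilon_l}$. We use three standard formulas [13, Chapters 3 and 14]. In them $k,l\in\mathcal K$, and all expansions are at $z=\infty$.

1. On each piece, the Schubert class is the Schur polynomial $\det(z_l^{\,i-1})/\prod_{k<l}(z_l-z_k)$ evaluated at $z_l=\zeta_l$. Here $k,l$ belong to that piece, and $i$ is numbered from 1 within it.
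2. The top Chern class of the $l$th quotient of $\mathcal E$ is the value at $z=\zeta_l$ of $z^{r_l'}\prod_{k<l,\ \epsilon_k\ne\epsilon_l}(z-\zeta_k)^{-1}$. By the Whitney formula, this series is a polynomial in $z$.
3. Integration over the fibre of the $l$th projective bundle sends a polynomial $\varphi(\zeta_l)$ to the coefficient of $z^{-1}$ in $\varphi(z)\,z^{-r_l}\prod_{k<l,\ V(k)=V(l)}(z-\zeta_k)$.

Integrate in decreasing order of $l$. The products in item 3 cancel the denominators in item 1. Let $o_l$ be the difference between the original and the local numbering of the indices $i$ or $j$ in $V(l)$, so that $o_l$ is $0$, $p_1$ or $q_1$. Then $\epsilon_lh_l=r_l+o_l-r_l'$. The integral is thus the coefficient of $\prod z_l^{-1}$ in the product of (2.1) with $\prod z_l^{-1-\epsilon_lh_l}$. This proves (4.6).

At each point of $\mathcal Y=\sigma_N^{-1}(0)\cap\pi^{-1}(\Omega)$, the space $W$ is split and $N$-invariant. Its intersections with the spaces in (4.1) have at least the dimensions prescribed by the triple, with equality for the pieces. Hence

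$$\deg W\ge\sum_{\mathcal I}\alpha_i+\sum_{\mathcal J}\beta_j-\sum_{\mathcal K}\xi_l . \tag{4.7}$$

If $c\ne0$, then $\mathcal Y$ is nonempty for every configuration, by (4.6). Applying (4.7) to a semistable configuration gives (2.3).

For the converse we choose a configuration that is generic for all triples at once. Changes of basis in the pieces act transitively on the Grassmannians. By parametric transversality, we can therefore choose $(u_i),(v_j)$ so that $\pi$ is transverse to $\Omega^\circ$.

Let $\mathcal Z^\circ$ be the open set where $W_l=W\cap F_l$ for all $l$. On this set, every odd $f$ with $fW_l\subset F_l$ extends to an odd map on $V$ preserving every $F_l$. Such a map sends $F_l$ into $F_{l-1}$, because it is odd. So the sections $\sigma_N$ span the fibres of $\mathcal E$ over $\mathcal Z^\circ$. We can thus choose $N$ so that the restriction of $\sigma_N$ to $\mathcal Z^\circ\cap\pi^{-1}(\Omega^\circ)$ is transverse to the zero section.

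Suppose that this configuration is not semistable. Among the split invariant subspaces of maximal degree, let $\hat W$ have maximal dimension. By (4.1), every split invariant $W$ satisfies

$$\deg(W+\hat W)+\deg(W\cap\hat W)\ge\deg W+\deg\hat W .$$

If $\deg W\ge\deg\hat W$, it follows that $W+\hat W$ has maximal degree, and so $W\subset\hat W$.

Take for $(\mathcal I,\mathcal J,\mathcal K)$ the position of $\hat W$. By (4.7) and equality of dimensions, $\mathcal Y$ consists of the single point $W_l=\hat W\cap F_l$. This point lies in $\mathcal Z^\circ\cap\pi^{-1}(\Omega^\circ)$, where the intersection is transverse and holomorphic. So (4.6) equals 1. Now (2.3) gives $\deg\hat W\le0$, a contradiction. □

## 5. Models with arbitrary eigenvalues.

We recall some facts from [16]. The root spaces of a $J$-Hermitian matrix for $\theta$ and $\theta'$ are $J$-orthogonal unless $\theta'=\bar\theta$. The form $w^*Jw$ is therefore nondegenerate on the spectral subspace of any group of eigenvalues closed under conjugation. Its signature is constant under deformations that keep the group apart from the other eigenvalues.

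**LEMMA 5.1.** *Let $T$ be $J$-Hermitian. Let $w_1,\dots,w_r$ be an orthonormal Schur basis of a neutral invariant subspace, with eigenvalues $t_j=w_j^*Tw_j$. For real $y_j$, the matrix*

$$T'=T+\mathrm i\sum_jy_j\,(w_jw_j^*-Jw_jw_j^*J)$$

*is $J$-Hermitian, and $\operatorname{Re}T'=\operatorname{Re}T$. Its spectrum is that of $T$ with each pair $t_j,\bar t_j$ replaced by $t_j+\mathrm iy_j,\ \bar t_j-\mathrm iy_j$.*

*Proof.* The added term is odd and skew-Hermitian, which gives the first two assertions. The vectors $w_j,Jw_j$ are orthonormal. Both $\operatorname{span}(w_1,\dots,w_j)$ and its $J$-orthogonal complement are $T$-invariant. Take an orthonormal basis that begins with $w_1,\dots,w_r$ and ends with $Jw_r,\dots,Jw_1$. In it $T$ is block upper triangular, with diagonal $t_1,\dots,t_r$, a middle block, and $\bar t_r,\dots,\bar t_1$. The added term is diagonal in this basis and vanishes on the middle block. □

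**PROPOSITION 5.2.** *For ordered real lists $\alpha,\beta$, the following are equivalent:*

(a) *$\theta$ is admissible for $(\alpha,\beta)$;*

(b) *there is a model with spectrum $\theta$ and block spectra $(\alpha,\beta)$;*

(c) *there is a real model with spectrum $\theta$ and block spectra $(\alpha,\beta)$.*

*Proof.* (b)⇒(a). Taking traces in (3.3) gives (2.2). Admissibility is preserved by limits, since there are finitely many sign words. We may thus assume that each $T_s$ has simple eigenvalues. After adding a small real polynomial in $T_s$, we may also assume that two of them have equal real parts only if they are conjugate.

The eigenvectors for the open upper half-plane span a neutral subspace. Use Lemma 5.1 to move each conjugate pair vertically to the real axis, without changing the block spectra. The pair becomes a double eigenvalue $\xi_0$ whose root space has signature $(1,1)$, by continuity. In a $J$-orthonormal basis of this root space the matrix is

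$$\xi_0I+\begin{pmatrix}a&b\\-\bar b&-a\end{pmatrix},\qquad a\in\mathbb R,\quad|a|=|b| .$$

A small increase of $|a|$ gives two simple real eigenvalues of opposite types. A further small perturbation makes the block spectra strictly ordered. Lemmas 4.1 and 4.2 give (2.3) for the perturbed models. Pass to the limit along a sequence with constant sign word, and in each conjugate pair give the positive sign to the member in the upper half-plane. This proves (a).

(a)⇒(b). Fix the ordering and the word $\epsilon$. The ordered solutions $(\alpha,\beta,\xi)$ of (2.2)–(2.3) form a rational polyhedral cone. By Lemmas 4.1 and 4.2, it contains the strictly ordered point given by the diagonal model of type $\epsilon$ with $\xi_l=l$ and $Z=0$. Strictly ordered rational points are therefore dense in the cone. By the same lemmas, each of them is realized by a model of type $\epsilon$.

Let such points tend to $(\alpha,\beta,\operatorname{Re}\theta)$. The trace of (3.3) on $V_1$ bounds $\|Z\|_F$, so the matrices $\operatorname{Re}T_s$ are bounded. The identity

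$$\operatorname{tr}T_s^2=\|\operatorname{Re}T_s\|_F^2-\|T_s-\operatorname{Re}T_s\|_F^2$$

then bounds $T_s$. A subsequence converges to a model with spectrum $\operatorname{Re}\theta$ and block spectra $(\alpha,\beta)$. The signature of each root space is given by the corresponding entries of $\epsilon$.

Suppose that the $s$th part of $\theta$ has $r$ nonreal pairs with real part $\xi_0$. Since $\epsilon_l\operatorname{Im}\theta_l\ge0$, the root space of $T_s$ for $\xi_0$ has at least $r$ signs of each kind. It contains a neutral invariant subspace of dimension $r$, by the following induction. If $T_s-\xi_0I$ vanishes on the root space, take any nonzero neutral vector $w$ there. Otherwise take a nonzero $w$ in both its kernel and its range; such a vector is neutral. Then repeat on the quotient of the $J$-orthogonal complement of $w$ by $w$, which has one sign fewer of each kind.

The sum of these subspaces over all $\xi_0$ is neutral. Lemma 5.1 now supplies the required imaginary parts.

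(b)⇒(c). We use the Lax theorem [17, 21]: if a real homogeneous polynomial $f(t_0,t_1,t_2)$ of degree $d$ satisfies $f(1,0,0)=1$ and has only real roots in $t_0$ for all real $t_1,t_2$, then $f=\det(t_0I+t_1H_1+t_2H_2)$ with real symmetric $H_1,H_2$ of order $d$. In particular, every pair of Hermitian matrices can be replaced by a real symmetric pair with the same polynomial.

Apply this to $(J,JT_s)$. After an orthogonal similarity, the real pair is $(J,JT_s')$. The polynomial $\det(JT_s-\operatorname{diag}(yI,zI))$ is unchanged. Its restriction to $z=-y$ determines the spectrum of $T_s$, and its leading coefficients in $y$ and in $z$ determine the spectra of the diagonal blocks. So $T_s'$ has these three spectra in common with $T_s$.

Let $Z'$ be real and odd, with the same singular values as $Z$ in each of its two blocks. On each piece, apply the Lax theorem to the block of $\operatorname{Re}T_s$ and the block of $ZZ^*$ or $Z^*Z$. Rotate the resulting real pair so that its second member is the block of $Z'Z'^T$ or $Z'^TZ'$. Then rotate $T_s'$ by an even orthogonal matrix so that its diagonal blocks are the first members. This gives a real model with the required spectra. The implication (c)⇒(b) is trivial. □

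## 6. The spectrum of the preconditioned matrix.

We can now combine the preceding results.

**THEOREM 6.1.** *Let $\mathcal A$ and $\mathcal P$ be given by (1.2), with $G\in\mathbb R^{m\times m}$ and $\Gamma\in\mathbb R^{n_1\times n_1}$ symmetric positive definite, and $Q,R$ symmetric of ranks $p,q$. Let $\alpha,\beta$ be the ordered lists of the reciprocals of the nonzero eigenvalues of $G^{-1}Q$ and $\Gamma^{-1}R$, with their $p_1$ and $q_1$ positive entries as first parts.*

(i) *For every real $B$, the eigenvalue 1 of $\mathcal P^{-1}\mathcal A$ has algebraic and geometric multiplicity $m+n_1-p-q$. The other eigenvalues are $1+1/\theta_l$, $l=1,\dots,p+q$, where $p_1+q_1$ of the $\theta_l$ have positive real part and the rest have negative real part.*

(ii) *Let $\theta$ be a list of $p+q$ numbers distributed between the half-planes as in (i), with the entries in the right half-plane as first part. It occurs for some $B\in\mathbb R^{m\times n_1}$ if and only if it is admissible, in the sense of Definition 2.1, for some*

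$$\alpha'\in\mathcal S_{n_1-q}(\alpha),\qquad\beta'\in\mathcal S_{m-p}(\beta).$$

*If $Q$ and $R$ are nonsingular, this means that $\theta$ is admissible for $(\alpha,\beta)$.*

*Proof.* Lemma 3.1 gives (i) and identifies the attainable lists with the spectra of the matrices (3.2). For fixed $\alpha',\beta'$, Lemma 3.2 identifies these with the spectra of real models with block spectra $(\alpha',\beta')$. By Proposition 5.2 they are the admissible lists. The last assertion holds because $\mathcal S_0(\alpha)=\{\alpha\}$ and $\mathcal S_0(\beta)=\{\beta\}$. □

Consider the least-squares matrices (1.3), with $\Gamma\succ0$. Here $Q,R\succeq0$, so all second parts are empty. Moreover $p=\operatorname{rank}A_2$, and $q$ is the number of diagonal entries of $S_1$ different from 1. Part (i) contains the conclusion $\operatorname{Re}\gamma>0$ of [4, Theorem 5.1] and makes its count of unit eigenvalues exact. Part (ii) lists all spectra obtained by varying $A_1$ while $A_2$, $S$, $\Delta$ and $\mu$ are fixed. No further restriction on the eigenvalues can be derived from these four data.

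When $\mu=0$, the matrix $A$ is required in [4] to have full rank. If $A_2$ has full column rank, this holds for a dense set of $A_1$, and the corresponding spectra are dense in the set described by (ii).

The sign condition in Definition 2.1 allows at most $\min\{p_1,q_1\}+\min\{p-p_1,q-q_1\}$ nonreal pairs. Direct sums of blocks of order one and two in (3.2), with large off-diagonal entries, attain this number. In particular, for (1.3), nonreal eigenvalues occur for some $A_1$ exactly when $Q\ne0$ and $R\ne0$.

If $Q$ and $R$ are semidefinite and only their ranks and upper bounds are retained, the sign word can be eliminated.

**COROLLARY 6.2.** *Fix symmetric positive definite $G,\Gamma$, numbers $\kappa,\eta>0$, and integers $0\le p\le m$, $0\le q\le n_1$. Consider all real $B$, and all $Q,R$ of ranks $p,q$ with $0\preceq Q\preceq\kappa G$ and $0\preceq R\preceq\eta\Gamma$. A list of $p+q$ nonzero numbers $\gamma_l$ gives the nonunit eigenvalues $1+\gamma_l$ of some $\mathcal P^{-1}\mathcal A$ in this class if and only if it can be partitioned into:*

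1. *$\min\{p,q\}$ pairs $\gamma,\gamma'$, each either nonreal and conjugate or contained in $(0,\max\{\kappa,\eta\}]$, such that*
$$\frac1\gamma+\frac1{\gamma'}\ \ge\ \frac1\kappa+\frac1\eta; \tag{6.1}$$
2. *$|p-q|$ real numbers, which lie in $(0,\kappa]$ if $p>q$ and in $(0,\eta]$ if $q>p$.*

*Proof.* Put $a=1/\kappa$, $b=1/\eta$ and $\theta_l=1/\gamma_l$. By Lemma 3.1, an attainable $\theta$ is the spectrum of a $J$-Hermitian $T$ with $\operatorname{Re}T\succeq\operatorname{diag}(aI_p,bI_q)$.

A unit eigenvector $w=(u,v)$ for a nonreal eigenvalue is neutral, so $\|u\|^2=\|v\|^2=1/2$. Twice the real part of the eigenvalue is then $2w^*(\operatorname{Re}T)w\ge a+b$, which is (6.1). In the triangular form used for Lemma 5.1, the middle block is the compression of $T$ to $u^\perp\oplus v^\perp$. It satisfies the same bound with $p-1,q-1$ in place of $p,q$. We may therefore remove all nonreal pairs and assume that the spectrum is a real list $\xi$.

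Regard $T$ as a model with $V_2=0$. Proposition 5.2 gives a word for which (2.3) holds, with all $\alpha_i\ge a$ and all $\beta_j\ge b$. Follow the path $h_0=0,h_1,\dots,h_\nu=p-q$.

Suppose that step $k$ moves away from zero. If $h_k>0$, then $c(\{h_k\},\emptyset,\{k\})=1$, and so $\xi_k\ge a$. If $h_k<0$, we get $\xi_k\ge b$ in the same way.

Match each step $l$ that moves towards zero with the last earlier step $k$ along the same edge. That step moved away from zero. Hence $\epsilon_k=-\epsilon_l$, $\epsilon_kh_k=|h_k|$ and $\epsilon_lh_l=1-|h_k|$. Since

$$\frac{z_kz_l}{z_l-z_k}=\sum_{t\ge0}z_k^{t+1}z_l^{-t},$$

we have $c(\{1\},\{1\},\{k,l\})=1$. Thus $\xi_k+\xi_l\ge a+b$, and also $\xi_l\ge\xi_k\ge\min\{a,b\}$. The $|p-q|$ unmatched steps move away from zero and have the sign of $p-q$. This proves necessity.

For sufficiency assume $a\le b$, the other case being symmetric. A pair $\theta,\theta'$ coming from item 1 is the spectrum of the real matrix

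$$\begin{pmatrix}a&y\\-y&\theta+\theta'-a\end{pmatrix},\qquad y^2=(\theta-a)(\theta'-a)\ge0,$$

and $\theta+\theta'-a\ge b$. Take the direct sum of these blocks and the remaining numbers. Choose $Q,R$ so that $\alpha,\beta$ are the corresponding diagonal entries, and apply Lemma 3.1. □

For (1.3), the estimates in [4] give $\kappa=\|A_2S_2\|^2/\tau$. They give $\eta=\tau/((\delta+\mu)(1-\tau))$ for $\Delta_1=\delta I$, and $\eta=1/(1-\tau)$ for the adaptive rule [4, (5.13)]. By Corollary 6.2, the bound $|\gamma|\le\kappa+\eta$ sharpens to

$$0<\gamma\le\max\{\kappa,\eta\}\quad(\gamma\text{ real}),\qquad\Big|\gamma-\frac{\kappa\eta}{\kappa+\eta}\Big|\le\frac{\kappa\eta}{\kappa+\eta}\quad(\gamma\text{ nonreal}). \tag{6.2}$$

Under the adaptive rule, every nonreal $\gamma$ therefore satisfies $|\gamma|<2/(1-\tau)$, however $A$ is scaled.

The individual bounds (6.2) also follow from Lemma 3.1 and the known enclosures in [15, Proposition 3.1]. The pairing rule is stronger. Take $p=q=2$, $\kappa=1$, $\eta=1/5$ and $\theta=(1,\,2,\,4.5,\,4.5)$. The numbers $1/\theta_l$ satisfy (6.2). The list also satisfies Ky Fan's condition on the real parts of eigenvalues, since it is majorized by $(1,1,5,5)$. Yet it cannot occur, because (6.1) requires the entry 1 to have a partner not smaller than 5.

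## 7. Conclusions.

We have characterized the spectra produced by a quasi-definite constraint preconditioner when the diagonal blocks are fixed and the off-diagonal block is free. For the preconditioner of [4] with $\Gamma\succ0$, this gives conditions on the whole spectrum that are both necessary and sufficient. For semidefinite errors with only ranks and upper bounds prescribed, the conditions reduce to the pairing rule (6.1).

The general description involves exponentially many sign words and inequalities, and we do not claim that it can be tested efficiently. It concerns eigenvalues only, and it does not use the singular values of $A_1$. Prescribing those as well is a further problem, which is not solved here.
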